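# A Short Convergence Proof for the Ordered Gradient Approach to Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ordered gradient method of Chen, Sadler and Blum saves communication by hearing the largest gradient changes first and ending each round early. They proved that, for a smooth and possibly nonconvex loss that is bounded below, the smallest squared gradient norm among the first $K$ iterates is $o(1/K)$. We give a self-contained proof in three short steps. Once its square root is taken, the stopping condition says that the aggregated gradient exceeds the largest possible error by a margin, so a single subtraction controls the relative error. The argument has no auxiliary parameter and imports no lemma. It recovers the original descent constant, which an example shows to be exact.**

***Index Terms*—distributed learning, inexact gradient descent, ordered transmissions.**

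## I. Introduction

This paper concerns the distributed solution of

$$\min_{\boldsymbol\theta\in\mathbb R^d}\mathcal L(\boldsymbol\theta),\qquad \mathcal L(\boldsymbol\theta)\triangleq\sum_{m=1}^M\mathcal L_m(\boldsymbol\theta),\tag{1}$$

where worker $m$ holds the differentiable loss $\mathcal L_m$ and a server holds the parameter $\boldsymbol\theta$. Gradient descent (GD) needs $M$ uploads per iteration. The ordered gradient (OG) method of Chen, Sadler and Blum [1] may use as few as one. It combines the reuse of old gradients, as in the LAG method [2], with ordered transmissions, which were introduced for signal detection in [3].

The main theorem of [1] is an $o(1/K)$ rate for OG on smooth nonconvex losses, and the proof given there is the only earlier one we know. It starts from a descent lemma of [2] and formulates a criterion on the descent per upload. It then applies Young's inequality with a free parameter, solves for a sufficient condition, and optimizes the parameter to reach the stopping condition. Finally, it shows that a series converges and invokes a lemma on summable sequences from [4].

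Our observation is that the square root of the stopping condition is a sum of two terms, one of which is exactly the error bound supplied by the ordering. Subtracting that term replaces the whole derivation (10)–(17) of [1]. One integration and one telescoping sum then finish the proof.

The tools themselves are standard. Gradient errors measured relative to the true gradient were studied by Polyak [5], and errors relative to the computed gradient by Carter [6]. The closest work in technique is that of Khanh, Mordukhovich and Tran [7, Sec. 3.2], who pass between these two conditions by the triangle inequality. Their theorem does not concern OG, and its rates assume a Kurdyka–Łojasiewicz property. The descent estimate for an inexact gradient step, which we reprove, appears in [2, Lemma 2]; see also the survey [8, Sec. 3.7]. Summing over the second half of the indices is the classical way to show that a nonincreasing summable sequence is $o(1/k)$. Related little-$o$ refinements in optimization are given in [4] and [9].

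Section II defines OG and proves its descent property, and Section III deduces the theorem. Section IV gives an example of equality, which the proof does not use, and Section V concludes. We keep the notation of [1]. The norm is Euclidean, $\mathcal M^k$ is the set of workers that transmit in iteration $k$, and $\mathcal M_c^k$ is its complement.

## II. Ordered Gradient Approach

At the start of iteration $k\ge1$, worker $m$ stores its most recently reported gradient $\nabla\mathcal L_m(\hat{\boldsymbol\theta}_m^{k-1})$, and the server stores the sum $\nabla^{k-1}$ of these $M$ vectors. For $k=1$ this is a condition on the initialization, which is implicit in [1, eq. (4)]. On receiving $\boldsymbol\theta^k$, each worker computes

$$\delta\nabla_m^k\triangleq\nabla\mathcal L_m(\boldsymbol\theta^k)-\nabla\mathcal L_m(\hat{\boldsymbol\theta}_m^{k-1}).$$

The workers send these differences in order of nonincreasing norm.[^1] Each sender refreshes its stored gradient, and the server adds each difference to its sum.

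After every transmission, let $\mathbf g$ be the server's current sum, $r$ the norm of the difference just received, and $c\le M-1$ the number of workers not yet heard. The round ends if $c=0$ or if the condition [1, eq. (17)] holds, namely

$$r^2\le\frac{\|\mathbf g\|^2}{Mc\,\big(1+\sqrt{c/M}\big)^2}.$$

The denominator equals $(c+\sqrt{Mc})^2$. The stopping condition, including the case $c=0$, is therefore

$$\|\mathbf g\|\ge cr+\sqrt{Mc}\;r.\tag{2}$$

When (2) holds, the server sets $\nabla^k=\mathbf g$ and

$$\boldsymbol\theta^{k+1}=\boldsymbol\theta^k-\alpha\mathbf g.\tag{3}$$

We call $\mathcal L$ *$L$-smooth* if $\nabla\mathcal L$ is Lipschitz with constant $L>0$.

*Lemma 1:* If $\mathcal L$ is $L$-smooth and $0<\alpha\le1/L$, then every OG iteration satisfies

$$\mathcal L(\boldsymbol\theta^k)-\mathcal L(\boldsymbol\theta^{k+1})\ge\frac{\alpha\,|\mathcal M^k|}{2M}\,\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2.\tag{4}$$

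*Proof:* Put $\mathbf h=\nabla\mathcal L(\boldsymbol\theta^k)$, and take $\mathbf g,r,c$ at the end of the round. The error $\mathbf h-\mathbf g$ is the sum of the $c$ unsent differences, each of norm at most $r$, so $\|\mathbf h-\mathbf g\|\le cr$. By the triangle inequality and (2),

$$\|\mathbf h\|\ge\|\mathbf g\|-cr\ge\sqrt{Mc}\;r,\qquad\text{hence}\qquad\|\mathbf h-\mathbf g\|^2\le c^2r^2\le\frac cM\|\mathbf h\|^2.\tag{5}$$

Smoothness gives $\|\nabla\mathcal L(\boldsymbol\theta^k-t\mathbf g)-\mathbf h\|\le Lt\|\mathbf g\|$ for $t\ge0$. Using this and then $L\alpha\le1$, we get

$$\begin{aligned}\mathcal L(\boldsymbol\theta^k)-\mathcal L(\boldsymbol\theta^{k+1})&=\int_0^\alpha\nabla\mathcal L(\boldsymbol\theta^k-t\mathbf g)^\top\mathbf g\,dt\\&\ge\alpha\,\mathbf h^\top\mathbf g-\frac{L\alpha^2}{2}\|\mathbf g\|^2\;\ge\;\frac\alpha2\Big(\|\mathbf h\|^2-\|\mathbf h-\mathbf g\|^2\Big).\end{aligned}\tag{6}$$

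Inserting (5) gives (4), because $M-c=|\mathcal M^k|$. ∎

This also explains the form of the threshold. The first term in (2) covers the worst case of the unsent differences, and the second is the margin needed in (5). The optimization in [1] arrives at the same threshold because Young's inequality with its best parameter is the squared triangle inequality.

[^1]: Ties may be broken arbitrarily. In [1] the order is realized by letting worker $m$ wait for a time proportional to $1/\|\delta\nabla_m^k\|$. We regard zero differences as coming last. Sending one changes no stored gradient and no sum.

## III. Convergence and Communication Analysis

The hypothesis is that of [1]. It asks for no convexity, and for no Lipschitz bound on the individual gradients $\nabla\mathcal L_m$.

*Assumption 1:* The function $\mathcal L$ is $L$-smooth, and $\mathcal L\ge\mathcal L^*$ for some $\mathcal L^*\in\mathbb R$.

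*Theorem 1:* Under Assumption 1, OG with any step size $0<\alpha\le1/L$ satisfies

$$\min_{1\le k\le K}\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2=o(1/K).\tag{7}$$

*Proof:* By (4), the sequence $\mathcal L(\boldsymbol\theta^k)$ is nonincreasing. It is bounded below, so it converges. Sum (4) over the indices $K/2<k\le K$. There are at least $K/2$ of them, and $|\mathcal M^k|\ge1$ for each, so

$$\frac{\alpha K}{4M}\min_{1\le k\le K}\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2\le\mathcal L(\boldsymbol\theta^{\lfloor K/2\rfloor+1})-\mathcal L(\boldsymbol\theta^{K+1})\longrightarrow0\tag{8}$$

as $K\to\infty$. ∎

The case $\alpha=1/L$ is Theorem 1 of [1], and (5), (6) and (8) are the three steps of its new proof.

The other conclusions of the analysis in [1] are retained. At $\alpha=1/L$, inequality (4) is [1, eq. (20)] with the same constant. Its left side tends to zero, so $\nabla\mathcal L(\boldsymbol\theta^k)\to\mathbf 0$, which is [1, eq. (25)]. Finally, let $U_K=\sum_{k=1}^K|\mathcal M^k|$ be the number of uploads in the first $K$ iterations. Summing (4) from $1$ to $K$ gives

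$$\min_{1\le k\le K}\|\nabla\mathcal L(\boldsymbol\theta^k)\|^2\le\frac{2M\big(\mathcal L(\boldsymbol\theta^1)-\mathcal L^*\big)}{\alpha\,U_K}.$$

At $\alpha=1/L$ this is the textbook guarantee for GD expressed in uploads, since GD has $U_K=MK$.

## IV. A Worked Example

We show that the short argument loses nothing at $\alpha=1/L$: equality can hold in (4) at every iteration while all but two workers stay silent.

Take $d=1$ and $M\ge3$, and put $c=M-2$ and $s=\sqrt{c/M}\in(0,1)$. Let $\mathcal L_m(\theta)=a_m\theta^2/2$, where

$$a_3=\dots=a_M=-\frac sc,\qquad a_2=\frac{s^2}{c(1+s)},\qquad a_1=1+s-a_2.$$

Then $\mathcal L(\theta)=\theta^2/2$, and we take $\alpha=L=1$. Note that $0<a_2<s<1<a_1$. Ties are broken in favor of the smaller index.

Suppose an iteration starts at $\theta\ne0$, with workers 1 and 2 storing their gradients at $-\theta/s$ and the others storing theirs at $0$. The difference of worker 1 has magnitude $a_1(1+1/s)|\theta|$, and every other difference has the smaller magnitude $s|\theta|/c$.

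Worker 1 therefore transmits first. The server's sum then has magnitude $(a_1-a_2/s)|\theta|$. This is less than the magnitude just received, so the round continues. After worker 2 transmits, the sum is $(1+s)\theta$ and the right side of (2) is

$$\big(c+\sqrt{Mc}\big)\frac sc\,|\theta|=(1+s)|\theta|.$$

The round ends, and the next iterate is $-s\theta$. The stored gradients again have the supposed form, so the pattern repeats forever once we initialize this way. Each iteration has $|\mathcal M^k|=2$ and lowers the loss by $(1-s^2)\theta^2/2=\theta^2/M$, which is exactly the right side of (4).

## V. Conclusion

Written as (2), the OG stopping condition bounds the relative gradient error after one subtraction. An integration along the step and a sum over the second half of the iterations then give the $o(1/K)$ theorem of Chen, Sadler and Blum. The proof uses their assumptions, keeps their descent constant, and covers every step size up to $1/L$.
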